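# Dichotomy for restricted Boltzmann machine representations of matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every restricted Boltzmann machine (RBM) is a tensor network. We determine when the converse holds efficiently for normal, translation-invariant matrix product states (MPS). The answer depends on two integers attached to the local tensor. The first, $k$, is the largest dimension of a virtual subspace about which the visible units reveal nothing. The second, $\kappa$, is the dimension of the edge representation of the diagonal on-site symmetries. If $k=\kappa$, an RBM of size polynomial in the length $n$ and the inverse error approximates the state, both in fidelity and in relative entropy. Otherwise, even a small constant relative entropy costs size $e^{\Theta(n)}$, although complex weights and arbitrary connections are allowed. The one-dimensional cluster state falls on either side, depending on the basis. In its hard bases we also prove a stretched-exponential lower bound at fidelity $0.99$. These results separate deep from restricted Boltzmann machines without a complexity conjecture.

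## I. Introduction

Neural networks and tensor networks are two widely used ways of compressing a many-body wavefunction. The RBM, introduced as a variational state by Carleo and Troyer [1], assigns to a configuration $v\in\{0,\dots,d-1\}^n$, $d\ge2$, the amplitude

$$\Phi(v)=e^{\sum_i a_i(v_i)}\prod_{j=1}^{M}\bigl(1+e^{\theta_j(v)}\bigr),\qquad \theta_j(v)=b_j+\sum_iW_{ij}(v_i).\tag{1}$$

The parameters are complex, with $a_i(0)=W_{ij}(0)=0$, and $M$ is the number of hidden units. An MPS is specified by $D\times D$ matrices $A_0,\dots,A_{d-1}$:

$$\Psi_n(v)=\operatorname{Tr}A_v,\qquad A_v=A_{v_n}\cdots A_{v_1}.\tag{2}$$

Chen, Cheng, Xie, Wang and Xiang [2] translated RBMs into tensor networks. They also gave equations that decide whether a tensor network is exactly an RBM of a prescribed architecture. Using the Affleck–Kennedy–Lieb–Tasaki (AKLT) state, they observed that entanglement cannot be the whole explanation of what an RBM can express. Two questions remain. Which MPS have a small RBM of *some* architecture? What property of the state decides this?

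Several partial answers are known. Lu, Gao and Duan [3] constructed polynomial RBMs for the AKLT state and for generalized stabilizer states, and pointed to a characterization as an open problem. Aragonés-Soria *et al.* [4] showed that the Born distribution of an injective MPS is quasi-locally Gibbsian under a purity condition. Yang *et al.* [5] obtained neural representations from the decay of conditional correlations.

On the negative side, the separations of Refs. [6,7] rest on computational hardness. Martens *et al.* [8] proved an exponential bound, on the number and magnitude of the parameters, for real RBMs that separate the two values of the inner product function on every input. Recent criteria based on the Walsh spectrum treat certain feedforward networks and RBMs of bounded connectivity [9,10]. None of these results decides whether a given MPS has a small, densely connected, complex RBM.

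Here we give a necessary and sufficient condition. Measuring a long segment of an MPS can leave its two ends entangled. The condition says that an RBM can reproduce this entanglement efficiently precisely when all of it is enforced by on-site symmetries that are diagonal in the visible basis.

Section II states the criterion. Sections III and IV prove sufficiency and necessity. Section V works out the cluster and AKLT states, Sec. VI draws consequences for fidelity and depth, and Sec. VII lists what remains open. Two proofs are placed in the appendices.

## II. Two invariants of an MPS

### A. Conventions

We assume that $A$ is *normal*: the products $A_w$ over words $w$ of some fixed length span all $D\times D$ matrices. Such states are unique gapped ground states of local Hamiltonians. We use the standard canonical form [11], in which $\sum_sA_s^\dagger A_s=1$. The channel $\mathcal E(Y)=\sum_sA_sYA_s^\dagger$ then has a fixed state $\rho>0$, and both $\mathcal E^j(Y)\to\rho\operatorname{Tr}Y$ and $\|\Psi_n\|\to1$ converge exponentially fast.

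For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For functions of $v$, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms. We often use $\sum_{|w|=L}\|A_w\|_2^2=D$. Positive constants $C,c,\gamma$ depend only on $A$ and may change between occurrences.

The *size* of a nonzero RBM is

$$S=\max\bigl\{1,\ M,\ |\operatorname{Re}a_i(s)|,\ |\operatorname{Re}b_j|,\ |\operatorname{Re}W_{ij}(s)|,\ \ln(1/\|\Phi\|)\bigr\}.$$

As in Ref. [8], magnitudes are counted along with hidden units. The last entry charges for extreme cancellation and is nonpositive for real parameters. If the tensor entries $e^a,e^b,e^W$ are Gaussian rationals and the RBM is written with $B$ bits in total, then $S=O(B)$, because every nonzero amplitude has modulus at least $2^{-O(B)}$. A lower bound on $S$ therefore also bounds the description length.

Let $p=|\Psi_n|^2/\|\Psi_n\|^2$ and $q=|\Phi|^2/\|\Phi\|^2$. Accuracy is measured by the fidelity and by the relative entropy, the usual training objective of an RBM:

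$$\mathcal F=\frac{|\langle\Psi_n|\Phi\rangle|^2}{\|\Psi_n\|^2\|\Phi\|^2},\qquad \mathrm{KL}(p\|q)=\sum_vp\ln\frac pq .$$

### B. Dark dimension and edge dimension

Following Maassen and Kümmerer [12], a nonzero subspace $Q\subseteq\mathbb C^D$ with projector $P_Q$ is *dark* if, for every word $w$,

$$P_QA_w^\dagger A_wP_Q=\mu_Q(w)P_Q$$

for some number $\mu_Q(w)$. Every line is dark. The **dark dimension** $k$ is the largest dimension of a dark subspace. Closely related structures govern long-range localizable entanglement [13].

A *diagonal symmetry* is a sequence $g=(V_i,\chi_i)_{i\in\mathbb Z}$ of unitaries $V_i$ and phase-valued functions $\chi_i(s)$ such that

$$A_sV_{i-1}=\chi_i(s)V_iA_s\qquad\text{for all }i,s.\tag{3}$$

This is the usual push-through relation [14], with spatial modulation allowed [15]. It gives

$$A_vV_0=\chi_g(v)V_nA_v,\qquad \chi_g(v)=\prod_{i=1}^n\chi_i(v_i).\tag{4}$$

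The diagonal symmetries form a shift-invariant compact group $\Gamma$ under entrywise multiplication. Hence the *edge group* $G=\{V_i(g):g\in\Gamma\}$ does not depend on $i$. It contains all scalar phases.

A commutator in $\Gamma$ has all $\chi_i=1$. By normality and Eq. (3), its $V_i$ are scalars, and they are all equal. Thus

$$V_i(g)V_i(h)=\omega(g,h)V_i(h)V_i(g),\tag{5}$$

with a bicharacter $\omega$ independent of $i$.

On an irreducible $G$-subspace of $\mathbb C^D$, central elements act as scalars, and noncentral elements are traceless by Eq. (5). By Burnside's theorem, representatives of the abelian group $K=G/Z(G)$ therefore form an orthogonal basis of the operators on that subspace. Consequently all irreducible subspaces have the same dimension $\kappa=|K|^{1/2}$. We call $\kappa$ the **edge dimension**.

### C. The criterion

**Theorem 1.** *For every normal tensor, $\kappa$ divides $k$.*

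*(a) If $k=\kappa$, then for all $n\ge C$ and $0<\varepsilon<1$ there is an RBM of size at most $(n/\varepsilon)^C$ with $\mathcal F\ge1-\varepsilon$ and $\mathrm{KL}(p\|q)\le\varepsilon$.*

*(b) If $k>\kappa$, there is an infinite set of lengths $n$, with bounded gaps, on which every RBM with $\mathrm{KL}(p\|q)\le c$ has size at least $e^{cn}$.*

Size $O(d^n)$ always suffices for an exact representation, by Lemma 2 below. The growth in (b) is thus $e^{\Theta(n)}$.

Both directions use the fact that a long word nearly projects the virtual space onto a dark subspace.

**Lemma 1.** *To each word $w$ one can assign a $G$-invariant dark subspace $Q_w$ of dimension $k$, with projector $P_w$, such that*

$$\sum_{|w|=L}\|(1-P_w)A_w\|_2^2\le Ce^{-\gamma L}.\tag{6}$$

Exponential convergence to dark subspaces is due to Benoist, Pellegrini and Szczepanek [16], building on Ref. [17]. Appendix A proves the symmetric form needed here. Since $Q_w$ is $G$-invariant, $\kappa$ divides $k$.

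We also use an elementary estimate. If $p,r\ge0$ and $p\le e^Br$ with $B\ge1$, then

$$\sum p\ln(p/r)\le2B\sum(p-r)_+ .\tag{7}$$

Indeed, use $\ln t\le t-1$ where $r<p\le2r$, and $p\le2(p-r)$ where $p>2r$.

## III. RBM representation of MPS: the sufficient condition

### A. Functions of one linear form

Call $\ell(v)=\sum_i\ell_i(v_i)$ a *linear form of range $N$* if the $\ell_i$ are integer valued and $0\le\ell<N$. A function of $t$ visible units is a function of a linear form of range $d^t$. By positional notation, a function of several linear forms is a function of a single one, whose range is the product of their ranges.

The next lemma is a version of the polynomial factorization used in Ref. [3], with control of the parameters.

**Lemma 2.** *Let $\ell$ have range $N$ and let $|h|\le D$. Then $h(\ell(v))$ is a constant of modulus between $4D$ and $6D$ times a product of $N$ hidden-unit factors. These have imaginary weights and $|\operatorname{Re}b_j|\le\ln2$.*

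*Proof.* Put $\zeta=e^{2\pi i/N}$. The polynomial $f$ of degree less than $N$ with $f(\zeta^j)=h(j)$ has coefficients of modulus at most $D$. The polynomial $\tilde f(z)=f(z)+5D(z^N-1)$ takes the same values at the points $\zeta^j$. Its second term dominates the first for $|z|\le1/2$ and for $|z|\ge2$, so its roots $z_j$ lie between these circles. Now write

$$h(\ell)=\tilde f(0)\prod_{j=1}^N\bigl(1-\zeta^{\ell}/z_j\bigr).\qquad∎$$

### B. Factorization of the amplitude

Assume $k=\kappa$. Put $\delta=c(\varepsilon/n)^4$ with $c$ small, and $L=\lceil C\ln(n/\delta)\rceil$ with $C$ large. If $n<2L$, Lemma 2 applied to $\Psi_n$ itself proves (a).

Otherwise, cut the ring into $m\ge2$ consecutive blocks $w_1,\dots,w_m$ of lengths between $L$ and $2L$. Let block $j$ end at site $n_j$, and define

$$\Psi'(v)=\operatorname{Tr}\bigl(P_{w_m}A_{w_m}\cdots P_{w_1}A_{w_1}\bigr).$$

Insert the projectors one at a time. At each step use $|\operatorname{Tr}X|^2\le D\|X\|_2^2$, cyclicity, and $\sum_wA_w^\dagger P_wA_w\le1$ to sum over the other blocks. Equation (6) gives

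$$\|\Psi_n-\Psi'\|\le Cme^{-\gamma L}\le\delta.$$

We now factor $\Psi'$ exactly. The mechanism is that of the byproduct operators of a symmetry-protected quantum wire [18].

Fix an irreducible $G$-subspace $Q$ and put $\pi(g)=V_0(g)|_Q$. Each $Q_{w_j}$ is irreducible, since $k=\kappa$. By Eq. (5), the maps $X\mapsto V_{n_j}(g)X\pi(g)^{-1}$ on $\operatorname{Hom}(Q,Q_{w_j})$ commute with one another. They have a common eigenvector, which by Schur's lemma can be normalized to an isometry $J_j$ onto $Q_{w_j}$:

$$V_{n_j}(g)J_j=\lambda_j(g)J_j\pi(g).$$

Both $J_j$ and the phases $\lambda_j$ depend only on $j$ and $w_j$.

Set $T_1=J_1^\dagger A_{w_1}J_m$ and $T_j=J_j^\dagger A_{w_j}J_{j-1}$ for $j\ge2$. Then $\Psi'=\operatorname{Tr}(T_m\cdots T_1)$. For $j\ge2$, Eq. (3) gives

$$T_j\pi(g)=\frac{\lambda_j(g)}{\lambda_{j-1}(g)}\Bigl(\prod_{n_{j-1}<i\le n_j}\chi_i(v_i)\Bigr)\pi(g)T_j.\tag{8}$$

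Write $K$ as a sum of cyclic groups. Represent each generator on $Q$, with its phase adjusted so that the operator has the same order as the generator. Ordered products of these operators give a basis $\{\pi_\xi\}_{\xi\in K}$ of $\operatorname{End}Q$ satisfying

$$\pi_\xi\pi_{\xi'}=\sigma(\xi,\xi')\pi_{\xi+\xi'}$$

for a bicharacter $\sigma$. The $\pi_\xi$ are eigenvectors of conjugation by $\pi(\Gamma)$, and their characters $\omega(\xi,\cdot)$ are distinct.

Equation (8) therefore forces $T_j=t_j\pi_{\xi_j}$, where $|t_j|\le1$ and $t_j,\xi_j$ depend only on $(w_{j-1},w_j)$. With $\Xi=\sum_{j\ge2}\xi_j$, we obtain

$$\Psi'(v)=\prod_{j\ge2}t_j\ \prod_{l>j\ge2}\sigma(\xi_l,\xi_j)\ \operatorname{Tr}(\pi_\Xi T_1).\tag{9}$$

Every factor but the last depends on at most $8L$ visible units. The last factor matters only if all $t_j\ne0$. In that case the phases in Eq. (8) telescope:

$$\omega(\Xi,g)=\frac{\lambda_m(g)}{\lambda_1(g)}\prod_{i>n_1}\chi_i(v_i).$$

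The left side is a $\kappa^2$-th root of unity. Its values on $\kappa^2$ symmetries representing $K$ determine $\Xi$.

For each of these symmetries, round every $\arg\chi_i(s)$ to a multiple of $\pi/(n\kappa^2)$. The accumulated error is at most $\pi/(2\kappa^2)$, so the root of unity can still be identified. Hence the last factor of Eq. (9) may be replaced, without changing the product, by a function of $w_1$, $w_m$ and $\kappa^2$ linear forms of range $O(n^2)$.

### C. Size and error

We have written $\Psi'$ as a product of at most $n^2$ functions, each of one linear form of range $(n/\varepsilon)^{O(1)}$. One factor is bounded by $D$ and the others by $1$.

In each factor, replace all values of modulus below $\eta=\delta d^{-n}/(2Dn^2)$ by $\eta$. The new product $\Psi''$ satisfies $\|\Psi''-\Psi'\|\le\delta$ and $|\Psi''(v)|\ge\eta^{n^2}$. By Lemma 2 it is proportional to an RBM with polynomially many hidden units, bounded real parts, and $\ln(1/\|\Phi\|)=O(n^2)$.

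Since $\|\Psi''-\Psi_n\|\le2\delta$, we have $1-\mathcal F=O(\delta^2)$ and $\|p-q\|_1=O(\delta)$. Equation (7) gives

$$\mathrm{KL}(p\|q)\le Cn^2\bigl(n+\ln(1/\delta)\bigr)\delta\le\varepsilon.$$

This proves Theorem 1(a).

## IV. RBM representation of MPS: the necessary condition

We construct a second distribution $p'$ whose Shannon entropy $H(p')$ exceeds $H(p)$ by a constant. After a harmless smoothing, a small RBM gives $p$ and $p'$ almost the same mean log-likelihood. The entropy difference then bounds its relative entropy from below.

### A. What an RBM can detect

A *product phase* is a function $\chi(v)=\prod_i\chi_i(v_i)$ with $|\chi_i|=1$. Let $\|f\|_{\rm ph}$ be the least value of $\sum_j|c_j|$ over expansions $f=\sum_jc_j\chi^{(j)}$ in product phases. This is an analogue of Barron's Fourier norm [19]. Any average of product phases has norm at most one.

The logarithm of a complex RBM can be singular. It can, however, be smoothed *from above* at small cost.

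**Lemma 3.** *For an RBM of size $S$ there is a real function $f$ with*

$$f\ge\ln|\Phi|^2,\qquad\sum_ve^{f}\le(1+e^{-n})\|\Phi\|^2,\qquad\|f\|_{\rm ph}\le CnS^3.$$

*Proof.* Write $\theta_j=\alpha+i\beta$, so that $|\alpha|\le X=(n+1)S$ and $|1+e^{\theta_j}|^2=e^\alpha(2\cosh\alpha+2\cos\beta)$. For $0<\tau\le1$ put

$$\begin{aligned}u_j&=\alpha+\ln\bigl(2\cosh(|\alpha|+\tau)+2\cos\beta\bigr)\\&=\alpha+|\alpha|+\tau-2\sum_{l\ge1}\frac{(-1)^le^{-l\tau}}{l}\,e^{-l|\alpha|}\cos l\beta.\end{aligned}$$

For real $t$, the function $e^{it\alpha\pm il\beta}$ is a product phase. The functions $e^{-l|\alpha|}$ and $(1-|\alpha|/X)_+$ are averages of $e^{it\alpha}$, under the Cauchy and Fejér distributions respectively. Hence $e^{-l|\alpha|}\cos l\beta$ has norm at most one, and $|\alpha|$ has norm $O(X)$. The same bound holds for $\alpha=|\alpha+X|-X$ and for the visible bias term. Summing the series gives

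$$\|u_j\|_{\rm ph}=O\bigl(X+\ln(1/\tau)\bigr).$$

Moreover, $0\le e^{u_j}-|1+e^{\theta_j}|^2\le2\tau e^{2X}$ and $e^{u_j}\le6e^{2X}$. Thus $f=2\operatorname{Re}\sum_ia_i(v_i)+\sum_ju_j$ satisfies

$$0\le e^f-|\Phi|^2\le\tau e^{CnS^2}.$$

Since $\|\Phi\|^2\ge e^{-2S}$, a choice with $\ln(1/\tau)=O(nS^2)$ proves the lemma. ∎

For any distribution $p'$, the Gibbs inequality reads $H(p')+\sum p'f\le\ln\sum e^f$. Together with Lemma 3 it yields

$$\mathrm{KL}(p\|q)\ \ge\ H(p')-H(p)-e^{-n}-CnS^3\max_\chi\Bigl|\sum_v(p-p')\chi\Bigr|,\tag{10}$$

where the maximum is over product phases.

### B. Decay in the absence of a symmetry

Let $\mathcal N$ be the space of matrices $Y$ such that $\operatorname{Tr}(VA_wYA_w^\dagger)=0$ for all $V\in G$ and all words $w$, including the empty word. Each map $Y\mapsto A_sYA_s^\dagger$ preserves $\mathcal N$. So does the twisted transfer operator

$$\mathcal E_\chi(Y)=\sum_s\chi(s)A_sYA_s^\dagger,\qquad|\chi(s)|=1.$$

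The following lemma adapts the string-order argument of Ref. [14] to twists that vary arbitrarily along the chain.

**Lemma 4.** *For all $Y\in\mathcal N$ and all $\chi_1,\dots,\chi_L$,*

$$\|\mathcal E_{\chi_L}\cdots\mathcal E_{\chi_1}(Y)\|_1\le Ce^{-\gamma L}\|Y\|_1.$$

*Proof.* Use the equivalent norm $\|X\rho\|_*^2=\operatorname{Tr}(X\rho X^\dagger)$. If $\mathcal E_\chi(X\rho)=X'\rho$, expanding the squares gives

$$\|X\rho\|_*^2-\|X'\rho\|_*^2=\sum_s\bigl\|(\chi(s)A_sX-X'A_s)\rho^{1/2}\bigr\|_2^2.\tag{11}$$

So every $\mathcal E_\chi$ is a contraction. By compactness, it suffices to find one $L$ for which no product of $L$ such maps has norm one on $\mathcal N$.

Suppose there is no such $L$. Then there are arbitrarily long orbits of unit vectors in $\mathcal N$. Centering them and taking a diagonal subsequence gives a two-sided orbit $X_i\rho\in\mathcal N$ of unit vectors. By Eq. (11),

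$$\chi_i(s)A_sX_{i-1}=X_iA_s.$$

It follows that $X_i^\dagger X_i=(\mathcal E^\dagger)^j(X_{i+j}^\dagger X_{i+j})$. The $X_i$ are bounded, so letting $j\to\infty$ gives $X_i^\dagger X_i=1$. Thus $(X_i,\bar\chi_i)$ is a diagonal symmetry and $X_0^\dagger\in G$. But $\operatorname{Tr}(X_0^\dagger X_0\rho)=1$, contradicting $X_0\rho\in\mathcal N$. ∎

### C. The dephased distribution

Cut the ring into four consecutive blocks $v=(x,y,z,w)$, each of length at least $\lfloor n/4\rfloor$. Thus $A_v=A_wA_zA_yA_x$. Put $T=P_wA_vP_w$.

Let $\mathcal A$ be the $*$-algebra spanned by $G$, and let $\mathcal A_w$ be its restriction to $Q_w$. Insert into one virtual bond a Haar-random unitary $u$ from the commutant of $\mathcal A_w$ in $\operatorname{End}Q_w$, and define

$$\tilde p(v)=\int|\operatorname{Tr}(uT)|^2\,du,\qquad p'=\tilde p/\|\tilde p\|_1.$$

Let $\{B_a\}$ be an orthonormal basis of $\mathcal A_w$, and let $\{N_b\}$ complete it to an orthonormal basis of $\operatorname{End}Q_w$. These depend only on $w$.

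The number $|\operatorname{Tr}T|^2$ is the trace of the map $Y\mapsto TYT^\dagger$. Averaging $Y\mapsto uYu^\dagger$ gives the orthogonal projection onto $\mathcal A_w$, by the double commutant theorem. Therefore

$$\tilde p=\sum_a\operatorname{Tr}(B_a^\dagger A_vB_aA_v^\dagger),\qquad|\operatorname{Tr}T|^2-\tilde p=\sum_b\operatorname{Tr}(N_b^\dagger A_vN_bA_v^\dagger).\tag{12}$$

A *test function* is a product phase times a function $h$ with $|h|\le1$ that is independent of $x$ or independent of $z$.

**Lemma 5.** *The mass of $\tilde p$ is $1+O(e^{-\gamma n})$. Every test function $f$ satisfies $|\sum_v(p-p')f|\le Ce^{-\gamma n}$.*

*Proof.* For a word $e$ and $V\in G$, Eq. (4) shows that $VA_e=A_eV'$ for some $V'\in G$. Since $Q_w$ is dark and invariant,

$$P_wA_e^\dagger VA_eP_w=\mu_{Q_w}(e)V'P_w\in\mathcal A_w.$$

Hence every $N_b$ lies in $\mathcal N$.

Suppose $h$ is independent of $z$. Multiply the second identity in Eq. (12) by $f$, and sum over $z$ first. Apply Lemma 4 to $A_yA_xN_bA_x^\dagger A_y^\dagger\in\mathcal N$. The result has modulus at most

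$$Ce^{-\gamma n}\|A_yA_x\|_2^2\|A_w\|_2^2,$$

whose sum over $x,y,w$ is $O(e^{-\gamma n})$. If $h$ is independent of $x$, sum over $x$ first instead.

Finally, Eq. (6) gives $\sum_v|\operatorname{Tr}A_v-\operatorname{Tr}T|^2\le Ce^{-\gamma n}$. So $|\operatorname{Tr}T|^2$ is exponentially close to $p$ in $\ell^1$. The choice $f=1$ gives the mass of $\tilde p$, and the claim for $p'$ follows. ∎

### D. The entropy gain

**Lemma 6.** $H(p')-H(p)\ge\frac12\|p-p'\|_1^2-o(1)$.

*Proof.* We show that $p'$ is close to the exponential of a small combination of test functions.

Put $\mu(v)=\mu_{Q_w}(v)\le\|A_v\|_2^2$. By darkness, $A_vP_wA_v^\dagger$ is $\mu$ times a projector of rank $k$. Projectors of equal rank satisfy $\|P'-P\|_2=\sqrt2\,\|(1-P)P'\|_2$. By Cauchy–Schwarz and Eq. (6),

$$\sum_v\|A_vP_wA_v^\dagger-\mu P_w\|_2=\sum_v\sqrt{2\mu}\,\|(1-P_w)A_vP_w\|_2\le Ce^{-\gamma n}.\tag{13}$$

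Fix symmetries $g_j$ whose matrices $V_0(g_j)$ form a basis of $\mathcal A$. Restriction to $Q_w$ kills some simple summands of $\mathcal A$ and preserves the operator norm on the sum of the others. Thus $B_a=\sum_jc_{aj}(w)V_0(g_j)P_w$, with uniformly bounded coefficients. Substitute this expansion for the undaggered $B_a$ in Eq. (12), and use Eqs. (4) and (13). We find

$$\|p'-\mu\varphi\|_1\le Ce^{-\gamma n},\qquad\varphi(v)=\sum_jc_j(w)\chi_{g_j}(v),\qquad|c_j|\le C.$$

Next we factor $\mu$ approximately. Define

$$\nu_1=\|P_yA_yA_xP_w\|_2^2/k,\qquad\nu_2=\mu_{Q_y}(zw).$$

Both lie in $[0,1]$. The first is independent of $z$, and the second is independent of $x$. We have

$$k\nu_1\nu_2=\|A_wA_zP_yA_yA_xP_w\|_2^2,\qquad k\mu=\|A_vP_w\|_2^2.$$

Hence

$$\|\sqrt\mu-\sqrt{\nu_1\nu_2}\|^2\le\sum_v\|A_wA_z(1-P_y)A_yA_x\|_2^2\le Ce^{-\gamma n}.$$

As $p'\ge0$, these estimates show that $p'$ is exponentially close to $\nu_1\nu_2|\varphi|$ in $\ell^1$.

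Fix a small $\eta>0$. By the Weierstrass theorem there is a real polynomial $R$, independent of $n$, with $\sqrt t\le e^{R(t)}\le\sqrt t+\eta$ on a fixed interval containing all values of $|\varphi|^2$. Set

$$r=(\nu_1+d^{-2n})(\nu_2+d^{-2n})\,e^{R(|\varphi|^2)}.$$

Then

$$\sum(p'-r)_+\le Ce^{-\gamma n},\qquad\|r-p'\|_1\le C\eta+o(1),\qquad r\ge c_\eta d^{-4n}.$$

Furthermore, $\ln r$ is a combination of test functions whose coefficients have total modulus $O_\eta(n)$. Equation (7), followed by Lemma 5, gives

$$H(p')\ge-\sum p'\ln r-o(1)=H(p)+\sum p\ln(p/r)-o(1).$$

By Pinsker's inequality for $p$ and $r/\|r\|_1$, the last sum is at least $\frac12\|p-p'\|_1^2-C\eta-o(1)$. Since $\eta$ was arbitrary, the lemma follows. ∎

The hypothesis $k>\kappa$ enters only in the next step.

**Lemma 7.** *If $k>\kappa$, then $\|p-p'\|_1\ge c$ on an infinite set of lengths with bounded gaps.*

*Proof.* Consider the compact set of isometries $J:\mathbb C^k\to\mathbb C^D$ with dark range, and write $\mu_J$ for $\mu_{\operatorname{ran}J}$. Define a Markov chain that emits $s$ with probability $\mu_J(s)$ and moves to $A_sJ/\sqrt{\mu_J(s)}$. Its transition operator preserves continuous functions, so it has a stationary law. Start the chain in that law. After it emits a word $v$ of length $n$,

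$$J_n=A_vJ_0/\sqrt{\mu_{J_0}(v)}.$$

The ratio $\|A_v\|_2^2/\mu_{J_0}(v)$ is a nonnegative supermartingale starting at $D$. With probability at least $1/2$, it never exceeds $2D$.

Fix a small $\eta>0$, depending only on $D$. By compactness there is a $J_*$ for which the following event $\Omega$ has some probability $\alpha>0$: the ratio never exceeds $2D$, and $\|J_0-J_*\|\le\eta$.

Khintchine's recurrence theorem [20] says that an event of probability $\alpha>0$ in a stationary process meets its $n$-step shift with probability at least $\alpha^2/2$, for an infinite set of $n$ with bounded gaps. Apply it to $\Omega$ and take such an $n$. Let $\mathcal W$ consist of the words $v$ for which there are an isometry $J$ as above and a number $t>0$ with

$$\|A_vJ-tJ\|\le2\eta t,\qquad\|A_v\|_2^2\le2Dt^2.$$

The chain emits a word of $\mathcal W$ with probability at least $\alpha^2/2$. It emits each $v$ with probability at most $\|A_v\|_2^2$. Hence

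$$\sum_{v\in\mathcal W}\|A_v\|_2^2\ge\alpha^2/2.$$

By Eq. (6), discarding the words with $\|(1-P_w)A_v\|_2>\eta\|A_v\|_2$ reduces this sum by $o(1)$. Every remaining word satisfies $\|(1-P_w)J\|=O(\eta)$. Therefore $\|P_w-JJ^\dagger\|=O(\eta)$ and $\|T-tP_w\|=O(\eta t)$, with constants depending only on $D$. Equation (12) gives

$$|\operatorname{Tr}T|^2-\tilde p(v)=t^2\bigl(k^2-\dim\mathcal A_w+O(\eta)\bigr).$$

Since $k>\kappa$, the space $Q_w$ is reducible, and $\dim\mathcal A_w\le k^2-1$. The difference is thus at least $t^2/2\ge\|A_v\|_2^2/(4D)$. Summing gives $\|p-p'\|_1\ge\alpha^2/(8D)-o(1)$. ∎

Insert Lemmas 5–7 into Eq. (10). On the lengths of Lemma 7,

$$\mathrm{KL}(p\|q)\ge c-o(1)-CnS^3e^{-\gamma n}.$$

After decreasing $c$ and discarding finitely many lengths, this proves Theorem 1(b).

## V. Example: cluster and AKLT states in rotated bases

### A. The cluster state

In a single-site basis $|e_0\rangle,|e_1\rangle$, the one-dimensional cluster state has the normal tensor

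$$A_s=\mathsf H\,\operatorname{diag}\bigl(\langle e_s|0\rangle,\langle e_s|1\rangle\bigr),$$

where $\mathsf H$ is the Hadamard matrix. If the Bloch axis of the basis is off the equator, $A_s^\dagger A_s$ is not scalar. Then $k=\kappa=1$.

On the equator, $k=2$ and

$$A_s=UZ^s/\sqrt2,\qquad U=\mathsf H\operatorname{diag}(1,e^{i\vartheta}).\tag{14}$$

If $\vartheta\in\frac\pi2\mathbb Z$, then $U$ normalizes the Pauli group. Every Pauli matrix $V$ gives a symmetry $V_i=U^iVU^{-i}$, so $\kappa=2$.

For every other $\vartheta$, the images of $U$ and $Z$ generate a dense subgroup of $SO(3)$. To see this, note that its closure contains the half-turns $Z$, $X=UZU^{-1}$ and $UXU^{-1}$. The last has axis $\hat z\cos\vartheta-\hat y\sin\vartheta$, so the closure contains a rotation by $2\vartheta$ about $\hat x$. The rotations about $\hat x$ in the closure therefore form a group of infinite order or of even order at least four. By conjugation with $U$, the same holds for $\hat z$.

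The only proper closed subgroup of $SO(3)$ with two such axes is the octahedral group. In that case $U$ would permute the coordinate axes, which it does not. This proves density.

By Eq. (3), the image of $G$ in $SO(3)$ is a closed abelian subgroup normalized by this dense group. It is therefore trivial, and $\kappa=1$.

**Corollary.** *The cluster state falls under Theorem 1(b) exactly when the basis axis lies on the equator and differs from $\pm\hat x$ and $\pm\hat y$. In every other uniform basis it falls under Theorem 1(a).*

In the $Z$ basis, the same state is an exact RBM with one hidden unit per bond [2]. All of these wavefunctions have identical entanglement spectra.

### B. The AKLT state

In the $S^z$ basis, two of the AKLT matrices have rank one, so $k=\kappa=1$. The obstruction to an exact short-range RBM found in Ref. [2] thus does not prevent efficient approximation.

In the Cartesian basis, $A_s=\sigma_s/\sqrt3$ with $\sigma_s$ the Pauli matrices. Here $k=\kappa=2$, in agreement with Ref. [3].

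Now rotate the Cartesian frame on every second site by $R\in SU(2)$. The two-site tensor is $A_{st}=R\sigma_tR^\dagger\sigma_s/3$, and still $k=2$. By Eq. (3), every $V\in G$ commutes up to a phase with all $A_{s't'}^{-1}A_{st}$. Taking $t=t'$, and then $s=s'$, shows that $V$ belongs, up to a phase, to the Pauli groups of both frames.

Unless the frames have the same three axes, this forces $\kappa=1$. An RBM on single sites is also an RBM on pairs of sites, of at most twice the size. An arbitrarily small nontrivial staggered rotation therefore makes the AKLT state exponentially costly.

## VI. Implications of the dichotomy

### A. A lower bound at constant fidelity

High fidelity does not imply small relative entropy, since an RBM may give a tiny probability to a rare part of the target distribution. For the cluster state, allowing such errors does not restore efficiency.

**Theorem 2.** *Let $A_s=U_s/\sqrt d$, where the $U_s\in U(2)$ generate a dense subgroup of $SO(3)$. For every $\alpha<1/4$ and all sufficiently large $n$, an RBM with $\mathcal F\ge0.99$ has size at least $\exp(n^\alpha)$.*

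This covers Eq. (14) for every $\vartheta\notin\frac\pi2\mathbb Z$. Appendix B derives it from Lemma 3 and a recent theorem of Wunderlich [21]. That theorem appears in a preprint and builds on a geometric theorem in a preprint of OpenAI. Theorem 1 is independent of both.

### B. Deep and shallow Boltzmann machines

The state of Eq. (14) is exactly

$$\Psi_n(v)\propto\sum_{h\in\{0,1\}^n}\exp\Bigl(i\pi\sum_jh_jh_{j+1}+i\vartheta\sum_jh_j+i\pi\sum_jv_jh_j\Bigr).$$

Each coupling $h_jh_{j+1}$ can be mediated by one unit in a second hidden layer [2,6]. A deep Boltzmann machine with $2n$ hidden units and constant weights therefore represents this state exactly. An RBM needs exponential size in relative entropy and stretched-exponential size in fidelity. The advantage of depth, established conditionally for a two-dimensional state in Ref. [6], is already present in a gapped chain of bond dimension two.

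### C. Other shallow models

Section IV uses nothing about RBMs beyond Lemma 3. Its conclusion $\mathrm{KL}(p\|q)\ge c$ holds for every positive distribution with $\|\ln q\|_{\rm ph}\le e^{cn}$.

For small enough $\delta>0$, this includes log-amplitudes computed by one hidden layer of rectified linear units, with width and parameters at most $e^{\delta n}$. It also includes Jastrow states of total interaction strength at most $e^{\delta n}$ whose terms each involve up to $\delta n$ arbitrarily placed sites. The latter follows from the discrete Fourier expansion: a function of $t$ sites, bounded by one, has norm at most $d^t$.

## VII. Discussions and Outlooks

For a normal MPS, efficient RBM representability is decided by the equality $k=\kappa$. Long-range entanglement after measurement is not in itself an obstruction. When diagonal symmetries account for it, the only global information that the RBM must recover is a set of additive charges, and hidden units can compute these. Any further information carried through the dark subspaces makes the cost exponential.

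The lower bound has three limitations. It concerns size, which includes the magnitude of the parameters, rather than the number of hidden units alone. It is proved on a set of lengths with bounded gaps. For general tensors it is stated in relative entropy, while the fidelity bound covers only the family of Theorem 2. It remains open whether $k>\kappa$ always forces superpolynomial size at constant fidelity. It would also be useful to find the corresponding invariants for projected entangled pair states.

## Appendix A: Convergence to symmetric dark subspaces

We prove Lemma 1 by the exterior-power method of Refs. [16,17]. If $k=D$, take $Q_w=\mathbb C^D$. Assume $k<D$.

*Decay of volumes.* For a $(k+1)$-dimensional subspace $R$, with an isometry $J$ onto it, put

$$f_L(R)=\sum_{|w|=L}\det(J^\dagger A_w^\dagger A_wJ)^{1/(k+1)}.$$

The arithmetic–geometric mean inequality gives $f_L\le1$, with equality only if all the matrices in the sum are scalar. Also,

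$$f_{L+L'}(R)=\sum_{|w|=L}\det(J^\dagger A_w^\dagger A_wJ)^{1/(k+1)}f_{L'}(A_wR),$$

where terms with zero determinant are omitted. So $f_L$ is nonincreasing in $L$, and $\sup f_L$ is submultiplicative.

No such $R$ is dark. The increasing open sets $\{f_L<1\}$ therefore cover the Grassmannian. By compactness, $\sup f_L<1$ for some $L$, and hence $\sup f_L\le Ce^{-\gamma L}$. Summing over coordinate subspaces gives

$$\sum_{|w|=L}\|\wedge^{k+1}A_w\|^{2/(k+1)}\le Ce^{-\gamma L}.\tag{A1}$$

*Choice of subspaces.* Take a dark subspace $Q$ of dimension $k$. Its nonzero images $A_eQ$ are dark of dimension $k$. By normality, finitely many of them, $Q_1,\dots,Q_r$, span $\mathbb C^D$. Hence $\max_i\|XP_{Q_i}\|\ge c\|X\|$ for every matrix $X$.

If $A_w=0$, put $Q_w=Q$. Otherwise choose the maximizing $i$ for $X=A_w$, and put $Q_w=A_wQ_i$. Then $A_w$ stretches every vector of $Q_i$ by at least $c\|A_w\|$.

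The norm $\eta_w=\|(1-P_w)A_w\|$ is attained on a unit vector orthogonal to $Q_i$. Wedging this vector with an orthonormal basis of $Q_i$ shows that

$$\|\wedge^{k+1}A_w\|\ge(c\|A_w\|)^k\eta_w\ge c^k\eta_w^{k+1}.$$

Equation (A1) now implies Eq. (6).

*Invariance.* By Eq. (6), there are words with $\eta_w/\|A_w\|\to0$. Along a subsequence, $A_w/\|A_w\|\to X$ and $Q_w\to Q'$. Darkness is a closed condition, so $Q'$ is dark.

The range of $X$ lies in $Q'$, and its $k$-th singular value is at least $c$. So its range equals $Q'$. By Eq. (4), every $A_wA_w^\dagger$ commutes with $G$. Hence so does $XX^\dagger$, and $Q'$ is $G$-invariant.

Repeat the choice of subspaces with $Q=Q'$. Equation (4) shows that all its images are $G$-invariant. ∎

## Appendix B: Proof of the fidelity bound

We use two external results.

1. **Wunderlich [21, Theorem 1.2].** There is a $c>0$ such that the following holds for all large $m$. If a $2^m\times2^m$ integer matrix $B$ without zero entries agrees in sign with $(-1)^{a\cdot b}$ on at least two thirds of the pairs $a,b\in\{0,1\}^m$, then
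$$\log(2+\operatorname{rank}B)\,\log(2+\max|B_{ab}|)\ge c\sqrt m.$$

2. **Kawada–Itô [22] and Borda [23], the latter using Varjú [24].** A random walk on $SO(3)$ whose steps generate a dense subgroup converges to Haar measure. Its 1-Wasserstein distance from Haar measure after $L$ steps decays faster than every power of $L$.

The reduction uses Barrington's commutator encoding and Kilian's randomization [25]. For a rotation $g$, write $|\operatorname{Tr}g|$ for the modulus of the trace of either lift to $SU(2)$.

*An estimator of the trace.* Let $\Phi$ have size $S$ and fidelity at least $0.99$. Take $f$ from Lemma 3, and put

$$u(v)=\bigl(d^ne^{f(v)}/\|\Phi\|^2\bigr)^{1/2}.$$

We have $\sum(\sqrt p-\sqrt q)^2\le2-2\sqrt{0.99}$. Also $\|\Psi_n\|\to1$, by equidistribution. For uniform $v$ and large $n$, it follows that

$$\mathbb E\bigl(u(v)-|\operatorname{Tr}U_v|\bigr)^2\le0.0101.$$

Since $|\ln\|\Phi\||=O(nS^2)$, we also have $\|\ln u^2\|_{\rm ph}=O(nS^3)$.

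*Encoding an inner product.* Fix $0<\beta<1$ with $\alpha<(1-\beta)/4$. Put $m=\lfloor n^{1-\beta}/4\rfloor$, and cut the ring into $4m$ blocks of length at least $\lfloor n^\beta\rfloor$.

In $SO(3)$, the commutator of the quarter-turn $Z^{1/2}$ with $X$ is $Z$. The commutator of $Z^{a_i/2}$ with $X^{b_i}$ is therefore $Z^{a_ib_i}$. Concatenating these commutators gives rotations $h_1,\dots,h_{4m}$, each depending on $a$ alone or on $b$ alone, with

$$h_{4m}\cdots h_1=Z^{a\cdot b}.$$

Let $r_0=1$, and let $r_1,\dots,r_{4m}$ be independent Haar rotations. Write $R=r_{4m}$. For each fixed $(a,b)$, the rotations $h_j'=r_jh_jr_{j-1}^{-1}$ are independent and Haar distributed, and their product is $g=RZ^{a\cdot b}$.

Sample block $j$ of $v$, given $h_j'$, from an optimal coupling between a uniform word and a Haar rotation. Then $v$ is uniform. By the second external result, the expected distance between $U_v$ and $g$ is $o(1)$. Thus

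$$\mathbb E\bigl(u(v)-|\operatorname{Tr}g|\bigr)^2\le0.0102.\tag{B1}$$

*Decoding.* Condition on the event that $|\operatorname{Tr}R|$ and $|\operatorname{Tr}RZ|$ differ by at least one. These numbers are twice the moduli of two coordinates of a uniform unit quaternion, and that pair of coordinates is uniform on the unit disc. The event contains the square with diagonal from $(1/2,0)$ to $(1,0)$, together with its three rotations by right angles. So it has probability at least $1/(2\pi)$.

By Eq. (B1), the conditional probability that $u(v)$ differs from $|\operatorname{Tr}g|$ by more than $0.48$ is at most

$$2\pi(0.0102)/0.48^2<0.28.$$

Let $t\in[1/2,2]$ be the midpoint of $|\operatorname{Tr}R|$ and $|\operatorname{Tr}RZ|$, and set

$$\Delta=\operatorname{sgn}\bigl(|\operatorname{Tr}R|-|\operatorname{Tr}RZ|\bigr)\,\ln\bigl(u(v)^2/t^2\bigr).$$

For each $(a,b)$, with probability at least $0.72$, we have $(-1)^{a\cdot b}\Delta\ge0.01$.

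*Rounding to an integer matrix.* Use the same rotations $r_j$ and the same sampling seeds for all inputs. Once these are fixed, each block of $v$ depends on $a$ alone or on $b$ alone. Every product phase then becomes a rank-one matrix in $(a,b)$ with unimodular factors. Half its real part is an average of rank-one sign matrices.

Consequently $\Delta/\Lambda$ is an average of rank-one sign matrices, for some $\Lambda=O(nS^3)$. Let $B$ be the sum of a sufficiently large odd number $O(\Lambda^2)$ of independent samples from this average. It has no zero entries, and its rank and entries are $O(\Lambda^2)$. By Chebyshev's inequality, wherever $|\Delta|\ge0.01$ it has the sign of $\Delta$ with probability at least $0.99$.

Some choice of all the randomness therefore gives a matrix $B$ with the correct sign on at least $71\%$ of the entries. Wunderlich's theorem yields $\log(CnS^3)\ge cm^{1/4}$. Hence $S\ge\exp(n^\alpha)$ for large $n$. ∎
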